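\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}

\begin{document}
\title{A Short Convergence Proof for Asynchronous Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous federated learning (FL) with periodic aggregation, a server averages local models that are stale, compressed, and trained on heterogeneous data. Hu, Chen, and Larsson showed that, for smooth and strongly convex losses, the global model converges linearly up to an error floor. We give a short, self-contained proof of their theorem with its original constants. The squared distance to the optimum, minus a suitable constant, is a convex function that every local update contracts in expectation, and a single induction then accounts for staleness. The argument needs no auxiliary lemmas. It also allows larger learning rates and gives a smaller error floor, which is independent of the sparsification level.
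\end{abstract}

\begin{IEEEkeywords}
Federated learning, asynchronous training, convergence analysis, sparsification, quantization
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) lets many devices train one model while their data stay local \cite{mcmahan}. If the server waits for every device, the slowest one sets the pace. If it reacts to each arriving update \cite{xie}, models must be exchanged very often. Hu, Chen, and Larsson \cite{hcl} proposed an intermediate design for wireless networks: at regular intervals, the server selects some of the devices that have finished training and averages their models, after compression to fit the uplink.

The main theorem of \cite{hcl} bounds the mean squared error of this scheme by a geometrically decaying term plus a constant. Its proof uses three lemmas. It groups the devices by age and splits the update of each group into a mean and a fluctuation. It then bounds the fluctuation by separating the errors due to sparsification, quantization, and sampling, and ends with an induction that tracks a geometric sum. We know of no other proof of this theorem. A recent bound of similar form by the same authors \cite{hcl26} concerns downlink coding, and is proved without scheduling, sampling noise, or uplink compression.

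The tools for a shorter argument exist in the optimization literature. Smoothness allows the squared gradient in a descent step to be absorbed by the gap between the local loss and its own minimum. This is used for FL by Li \emph{et al.} \cite{li}, and for stochastic gradient descent (SGD) by Loizou \emph{et al.} \cite[Cor.~3.3]{loizou}, whose bound is the closest precedent for our one-step estimate. Gorbunov, Hanzely, and Richt\'arik \cite{gorbunov} analyze quantized SGD through the mean and second moment of the update, and Basu \emph{et al.} \cite{basu} treat sparsification followed by quantization as one operator. Mishchenko, Iutzeler, and Malick \cite[Th.~3.2]{mim} handle averages of stale iterates by convexity and induction over epochs, and the underlying fact about sequences appears in \cite[Lemma~3.1]{fj}. Convexity and induction are used in \cite{hcl} as well. We claim none of these tools as new, and we derive every inequality that we need.

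Our contributions are the following:
\begin{itemize}
\item We prove \cite[Th.~1]{hcl} from one inequality for a single device and one induction, without age groups, a variance decomposition, or a geometric sum.
\item We obtain from the same argument a learning-rate limit that is larger, and an error floor that is smaller, each by at least the inverse of the guaranteed average fraction of transmitted coordinates.
\item We spell out the independence that \cite{hcl} leaves implicit, and show that it cannot simply be omitted.
\end{itemize}

\section{System Model}
We use the model of \cite{hcl} with one local iteration per round and a constant learning rate $\alpha>0$, which is the setting of \cite[Th.~1]{hcl}. Device $k\in\mathcal{N}=\{1,\dots,N\}$ has a loss function $F_k:\mathbb{R}^d\to\mathbb{R}$ with minimizer $\bt_k^*$. The global loss $F$ is the average of the $F_k$, weighted by data size, and has minimizer $\bt^*$. All norms are Euclidean.

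\subsection{Asynchronous Training and Aggregation}
In round $t=1,2,\dots$, the server schedules a nonempty subset $\Pi(t)$ of the devices that have finished training. Device $k\in\Pi(t)$ has computed a mini-batch gradient $\bg_k(t)$ at an earlier global model $\bt(s_k(t))$, where $1\le s_k(t)\le t$, and transmits a compressed version $\hat{\bg}_k(t)$. The server forms
\begin{equation}
\bt(t+1)=\sum_{k\in\Pi(t)}w_k(t)\big[\bt(s_k(t))-\alpha\hat{\bg}_k(t)\big],
\label{eq:update}
\end{equation}
where the weights are nonnegative and sum to one. It sends the result to all devices that have finished, scheduled or not.

In \cite{hcl}, the schedule is computed from the current channel capacities and the fixed label counts of the devices. The weights are computed from the data sizes and the ages $t-s_k(t)$. The exact formulas will not matter.

\subsection{Physical Layer Model}
The uplink is a block fading channel, shared so that all scheduled devices have the same bit budget. This budget determines a number $r(t)\in\{0,\dots,d\}$, and a gradient $\bg$ is compressed in two stages:\footnote{In \cite{hcl}, the compression is applied to $-\alpha\bg$. This is equivalent, since both stages commute in distribution with scalar multiplication.}
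\begin{enumerate}
\item A uniformly random set of $r(t)$ coordinates is kept and the others are set to zero. This gives $\tilde{\bg}$.
\item Each coordinate of $\tilde{\bg}$ is rounded at random, without bias, to one of the two adjacent integer multiples of $\|\tilde{\bg}\|/\nu$ \cite{qsgd}. This gives $\hat{\bg}$. Here $\nu$ is the quantization level, and a zero vector is left unchanged.
\end{enumerate}

\subsection{Sources of Randomness}
\label{sec:random}
The initial model, the fading blocks of different rounds, the mini-batches, and the random choices of the compressors are mutually independent. Any randomization of the scheduler is counted as part of the current block. The training durations are fixed; if they are drawn at random, independently of the rest, we condition on them. They alone determine which devices are ready and their ages, since a ready device receives the new model even if it is not scheduled.

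It follows that the \emph{configuration}
\begin{equation*}
\Xi(t)=\big(\Pi(t),\ \{w_k(t),s_k(t)\}_{k\in\Pi(t)},\ r(t)\big)
\end{equation*}
is a function of the $t$-th block. Nothing drawn for round $t$ affects a global model before $\bt(t+1)$. We use only two consequences:
\begin{itemize}
\item[(a)] Given $\Xi(t)$ and $\bt(1),\dots,\bt(t)$, the mini-batches and compressors of round $t$ have their prescribed distributions.
\item[(b)] $\Xi(t)$ is independent of $(\bt(1),\dots,\bt(t))$.
\end{itemize}
Remark~\ref{rmk:indep} relates these properties to the proof in \cite{hcl}.

\section{Convergence Analysis}
The definitions and assumptions below are those of \cite{hcl}.

\begin{definition}[Asynchrony]
The integer $a_{\lim}\ge0$ bounds all ages: $t-s_k(t)\le a_{\lim}$ for every $t$ and $k\in\Pi(t)$.
\end{definition}

\begin{definition}[Heterogeneity]
We set
\begin{equation*}
\zeta=\max_{k\in\mathcal{N}}\|\bt^*-\bt_k^*\|^2.
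\end{equation*}
\end{definition}
\noindent In \cite{hcl}, $\zeta$ is the largest weighted average of these squared distances over a subset of devices. The two definitions agree, because that maximum is attained by a single device.

\begin{assumption}[Smoothness]
\label{as:smooth}
For all $k$, $\bx$, and $\by$,
\begin{equation*}
F_k(\by)\le F_k(\bx)+\nabla F_k(\bx)^T(\by-\bx)+\tfrac{L}{2}\|\by-\bx\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}[Strong convexity]
\label{as:convex}
There is $\mu>0$ such that, for all $k$, $\bx$, and $\by$,
\begin{equation*}
F_k(\by)\ge F_k(\bx)+\nabla F_k(\bx)^T(\by-\bx)+\tfrac{\mu}{2}\|\by-\bx\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}[Gradient moments]
\label{as:moments}
There are $C_1,C_2>0$ such that the mini-batch gradient $\bg$ of any device $k$ at any point $\bx$ satisfies
\begin{equation*}
\E[\bg]=\nabla F_k(\bx),\qquad \E\|\bg\|^2\le C_1+C_2\|\nabla F_k(\bx)\|^2.
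\end{equation*}
\end{assumption}

\begin{assumption}[Link quality]
\label{as:link}
There is $r_{\min}>0$ such that $\E[r(t)]\ge r_{\min}$ for all $t$, the average being over the channels.
\end{assumption}

\noindent In particular, $\mu\le L$ and $r_{\min}\le d$. We abbreviate
\begin{align*}
\kappa&=1+\frac{d}{4\nu^2}, & D&=\E\|\bt(1)-\bt^*\|^2,\\
q&=1-\frac{\mu\alpha r_{\min}}{d}, & B&=\frac{\zeta L+\alpha\kappa C_1}{\mu}.
\end{align*}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:link} hold, and let $\alpha\mu<1$ and $\alpha\kappa C_2L\le1$. Then, for all $t\ge0$,
\begin{equation}
\E\|\bt(t+1)-\bt^*\|^2\le q^{\lceil t/(a_{\lim}+1)\rceil}D+B.
\label{eq:main}
\end{equation}
\end{theorem}
\noindent\emph{Proof.} Given in Section~\ref{sec:pfthm}.\hfill$\square$

\medskip
The theorem of Hu, Chen, and Larsson follows by enlarging the constants.

\begin{corollary}[{Theorem 1 of \cite{hcl}}]
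\label{cor:hcl}
Let Assumptions \ref{as:smooth}--\ref{as:link} hold, and put $C_3=8L^2(\kappa C_2+1)$ and
\begin{equation*}
\epsilon=\zeta L+\alpha\big[\zeta(2L^2+C_3)+4\kappa C_1\big].
\end{equation*}
If $\alpha<\frac{\mu r_{\min}}{d(2L^2+C_3)}$, then, for all $t\ge1$,
\begin{align}
&\E\|\bt(t+1)-\bt^*\|^2\nonumber\\
&\quad\le\Big[1-\frac{\mu\alpha r_{\min}}{d}+\alpha^2(2L^2+C_3)\Big]^{\lfloor\frac{t-1}{a_{\lim}+1}\rfloor+1}D\nonumber\\
&\qquad+\frac{\epsilon}{\mu r_{\min}/d-\alpha(2L^2+C_3)}.
\label{eq:hcl}
\end{align}
\end{corollary}
\noindent\emph{Proof.} Given in Section~\ref{sec:pfcor}.\hfill$\square$

\begin{remark}
The learning-rate limit in Theorem~\ref{thm:main} exceeds the one in \cite{hcl} by a factor of at least $8(L/\mu)(d/r_{\min})$. The floor $B$ is smaller than the one in \eqref{eq:hcl} by a factor of at least $d/r_{\min}$, and does not involve $r_{\min}$. The reason is that keeping a fraction $p$ of the coordinates multiplies both the mean and the second moment of a gradient by $p$. Progress and noise therefore scale together, and the link quality enters \eqref{eq:main} only through the speed of convergence.
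\end{remark}

\begin{remark}
\label{rmk:indep}
The dependence between rounds is not specified in \cite{hcl}, but some restriction on it is necessary. Take $d=1$, $F_k(\theta)=\theta^2/2$ for all $k$, exact gradients, and a channel that is drawn once and then frozen, with $r(t)=0$ or $r(t)=1$ equally likely. Assumptions \ref{as:smooth}--\ref{as:link} hold, yet the model never moves with probability $1/2$. The mean squared error stays at least $D/2$, which violates \eqref{eq:hcl} for large $D$ and $t$.

The proof in \cite{hcl} uses such a restriction in two places. It moves the total weight $c_m(t)$ of the devices of age $m$ outside an expectation, and it replaces $r(t)$ by $r_{\min}$ in a factor multiplying the error of an earlier model. One may prefer to justify these steps by assuming, instead of (b), that the $c_m(t)$ are deterministic and that $\E[r(t)\mid\bt(1),\dots,\bt(t)]\ge r_{\min}$. Our proof covers this reading too. Put $B'=Bd/r_{\min}$ and $u(t)=\E\|\bt(t)-\bt^*\|^2-B'$. Since $\mu\alpha pB\le\mu\alpha B=(1-q)B'$, inequality \eqref{eq:step} below gives
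\begin{equation*}
\E\|\bx-\alpha\hat{\bg}-\bt^*\|^2\le(1-\mu\alpha p)\|\bx-\bt^*\|^2+(1-q)B'.
\end{equation*}
By convexity, $u(t+1)\le q\sum_m c_m(t)u(t-m)$. The same induction yields \eqref{eq:main} with $B'$ in place of $B$, and $B'$ is still at most the last term of \eqref{eq:hcl}.
\end{remark}

\section{Conclusions}
We gave a short proof of the convergence theorem of \cite{hcl}, together with a sharper bound. The server takes a convex combination of locally updated models, so it is enough to find one convex function that each device contracts in expectation. Subtracting the error floor from the squared distance produces such a function. Heterogeneity, sampling noise, and quantization set the floor in our bound, while sparsification and staleness set the rate.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:pfthm}
We may assume $D<\infty$. Define the convex function
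\begin{equation*}
V(\bx)=\|\bx-\bt^*\|^2-B.
\end{equation*}

\subsubsection{One device}
Fix a device $k$, a point $\bx$, and the fraction $p$ of coordinates that are kept. Let $\bh=\nabla F_k(\bx)$, and let $\bg$ be a mini-batch gradient at $\bx$. Each coordinate is kept with probability $p$. Unbiased rounding to a grid of spacing $\|\tilde{\bg}\|/\nu$ adds variance at most $\|\tilde{\bg}\|^2/(4\nu^2)$ per coordinate. Hence, by Assumption~\ref{as:moments}, $\E[\hat{\bg}]=p\bh$ and
\begin{equation}
\E\|\hat{\bg}\|^2\le\kappa\,\E\|\tilde{\bg}\|^2\le p\kappa\big(C_1+C_2\|\bh\|^2\big).
\label{eq:moment}
\end{equation}
Using in turn strong convexity, smoothness at $\bt_k^*$ (where the gradient vanishes), minimality of $\bt_k^*$, and smoothness at $\bx$, we get
\begin{align*}
&F_k(\bx)-\bh^T(\bx-\bt^*)+\tfrac{\mu}{2}\|\bx-\bt^*\|^2\\
&\quad\le F_k(\bt^*)\le F_k(\bt_k^*)+\tfrac{\zeta L}{2}\\
&\quad\le F_k(\bx-\bh/L)+\tfrac{\zeta L}{2}\le F_k(\bx)-\tfrac{1}{2L}\|\bh\|^2+\tfrac{\zeta L}{2}.
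\end{align*}
Since $\zeta L=\mu B-\alpha\kappa C_1$ and $1/L\ge\alpha\kappa C_2$, comparing the two ends gives
\begin{equation}
2\bh^T(\bx-\bt^*)\ge\mu V(\bx)+\alpha\kappa\big(C_1+C_2\|\bh\|^2\big).
\label{eq:drift}
\end{equation}
When we expand the square, the last terms of \eqref{eq:moment} and \eqref{eq:drift} cancel:
\begin{align}
\E V(\bx-\alpha\hat{\bg})&=V(\bx)-2\alpha p\,\bh^T(\bx-\bt^*)+\alpha^2\E\|\hat{\bg}\|^2\nonumber\\
&\le(1-\mu\alpha p)V(\bx).
\label{eq:step}
\end{align}

\subsubsection{Induction over rounds}
Let $v(t)=\E V(\bt(t))$. The claim \eqref{eq:main} reads $v(t+1)\le q^{j}D$ with $j=\lceil t/(a_{\lim}+1)\rceil$. It holds for $t=0$, because $B\ge0$.

Let $t\ge1$, and assume the claim for all smaller indices. Since $t-(a_{\lim}+1)\le s_k(t)-1<t$ and $0<q<1$, we have $v(s_k(t))\le q^{j-1}D$ for each $k\in\Pi(t)$. Apply the convexity of $V$ to \eqref{eq:update}, and then apply \eqref{eq:step} to each term, as (a) permits. By (b), conditioning on $\Xi(t)$ does not change the distribution of the earlier models, so
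\begin{align*}
&\E\big[V(\bt(t+1))\,\big|\,\Xi(t)\big]\\
&\quad\le\Big(1-\frac{\mu\alpha r(t)}{d}\Big)\sum_{k\in\Pi(t)}w_k(t)\,v(s_k(t))\\
&\quad\le\Big(1-\frac{\mu\alpha r(t)}{d}\Big)q^{j-1}D,
\end{align*}
where the factor in parentheses is positive because $\mu\alpha<1$. Taking expectations and using Assumption~\ref{as:link} gives $v(t+1)\le q^jD$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:hcl}}
\label{sec:pfcor}
Since $\mu r_{\min}/d\le\mu\le L$, the condition on $\alpha$ implies $\alpha L(10+8\kappa C_2)<1$, so Theorem~\ref{thm:main} applies. The exponents in \eqref{eq:main} and \eqref{eq:hcl} are equal, and $q$ is at most the base in \eqref{eq:hcl}. The last term of \eqref{eq:hcl} has numerator at least $\mu B$ and denominator in $(0,\mu]$, so it is at least $B$.\hfill$\square$

\end{document}
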